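\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{From Fixed Points to an Integral Test\\ for the Price of Being Bayesian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryabko proved that, under the logarithmic loss, any sequence predictor is matched up to $O(\log n)$, on every measure of an arbitrary class and at all horizons $n$, by a Bayesian with a single prior on that class. He left general losses open. We show that for every bounded loss on a finite alphabet the worst-case price is $(\sigma+o(1))\sqrt{2n\log\log n}$, where $\sigma^2$ is the largest variance of the loss difference between two tied optimal actions. With finitely many actions and $\sigma>0$ we find the exact boundary: for nondecreasing $\psi>0$, expected regret $\sigma\sqrt n\,\psi(n)$ can be guaranteed for all large $n$ if and only if $\sum_n \frac{\psi(n)}{n}e^{-\psi(n)^2/2}<\infty$.
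\end{abstract}

\section{Regret Bound through a Fixed Point}

We start with two lemmas that do not involve priors. Throughout, $\psi$ is a positive nondecreasing sequence and
\[
I(\psi)=\sum_{n\geq1}\frac{\psi(n)}{n}e^{-\psi(n)^2/2}~.
\]
The mixture in the first lemma is that of \citet{SasaiMT19}.

\begin{lemma}
\label{lemma:mixture}
Let $v>0$ and $\kappa:(0,1]\to[0,\infty)$ satisfy $\kappa(\beta)\leq v^2\beta^2/2+\beta^3$ for all small $\beta$. If $I(\psi)<\infty$, there is a discrete distribution $F$ on $(0,1]$ such that
\begin{equation}
\label{eq:phi}
\Phi_n(r)=\E_{\beta\sim F}\left[e^{\beta r-n\kappa(\beta)}\right]
\end{equation}
satisfies $\Phi_n(v\sqrt n\,\psi(n))\to\infty$.
\end{lemma}
\begin{proof}
Convergence of the series forces $\psi(n)\to\infty$. The sequence $\psi_n=\max(2,\min(\psi(n),\log n))$ is therefore eventually at most $\psi(n)$, and its series also converges. Since $\Phi_n$ is increasing, it is enough to treat $\psi_n$.

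Choose positive $\theta_m\uparrow\infty$ such that the numbers $F_m=\theta_m\frac{\psi_m}{m}e^{-\psi_m^2/2}$ sum to one, and put mass $F_m$ on $\beta_m=\min(1,\psi_m/(v\sqrt m))$. Let $n$ be large. There are at least $n/\psi_n$ integers $m$ in $[n(1-1/\psi_n),n]$. Each has $m\geq n/2$, $n\beta_m^3\leq1/2$, and $q:=\sqrt{n/m}\in[1,1+1/\psi_n]$. Hence
\begin{align*}
\beta_m v\sqrt n\,\psi_n-n\kappa(\beta_m)-\frac{\psi_m^2}{2}
&\geq q\psi_m(\psi_n-\psi_m)-\frac{(q-1)^2\psi_m^2}{2}-\frac12\\
&\geq\psi_n-\psi_m-1~.
\end{align*}
As $\psi_me^{\psi_n-\psi_m}\geq\psi_n$, each such $m$ contributes at least $\theta_m\psi_n/(en)$. So $\Phi_n(v\sqrt n\,\psi_n)\geq\theta_{\lceil n/2\rceil}/e$.
\end{proof}

Let $\X$ be a finite alphabet. We identify an action with its vector of losses, so a \emph{bounded loss} is a nonempty compact convex set $\A\subset[0,1]^\X$. Convexity means that actions can be randomized. A problem with finitely many pure actions is one where $\A$ is a polytope. For a distribution $p$ on $\X$, let $B(p)$ be the set of $a\in\A$ that minimize $\E_p[a]=\sum_xp(x)a(x)$. Define
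\begin{align*}
\sigma^2&=\max\left\{\E_p[(a-a')^2] \ : \ p,\ a\in B(p),\ a'\in B(p)\right\},\\
\kappa(\beta)&=\max\left\{\log\E_p[e^{\beta(a-a')}] \ : \ p,\ a\in B(p),\ a'\in\A\right\}.
\end{align*}
Both maxima are over compact sets. For example, the 0--1 loss has $\sigma=1$.

\begin{lemma}
\label{lemma:kappa}
For every $v>\sigma$, we have $\kappa(\beta)\leq v^2\beta^2/2+\beta^3$ for all small $\beta>0$. If $\A$ is a polytope, this also holds with $v=\sigma$.
\end{lemma}
\begin{proof}
Let $a\in B(p)$, $a'\in\A$, and $g=a-a'$. Then $\E_p[g]\leq0$, and equality implies $\E_p[g^2]\leq\sigma^2$. We claim that for some $K>0$ all such triples satisfy
\begin{equation}
\label{eq:var}
\E_p[g^2]\leq v^2-K\,\E_p[g]~.
\end{equation}
If $v>\sigma$, the triples with $\E_p[g^2]\geq v^2$ form a compact set on which $\E_p[g]<0$, and the claim follows.

Now let $\A$ be a polytope and $v=\sigma$. For vertices $a,a'$, the set $\{p:a\in B(p)\}$ is a polytope on which both sides of \eqref{eq:var} are affine in $p$. So only finitely many triples need to be checked, and each is satisfied for large $K$. A general $a\in B(p)$ is a convex combination of vertices in $B(p)$, so the claim extends to all triples by convexity.

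Finally, $e^y\leq1+y+y^2/2+|y|^3$ on $[-1,1]$ gives
\[
\E_p[e^{\beta g}]\leq1+\beta(1-K\beta/2)\E_p[g]+v^2\beta^2/2+\beta^3,
\]
and the second term is nonpositive for $\beta\leq2/K$.
\end{proof}

A \emph{strategy} $s$ maps each finite word $h\in\X^*$ to an action $s(h)\in\A$. Fix a competing strategy $\rho$. The regret of $s$ on the outcomes $x_1,x_2,\dots$ is
\[
R_n=\sum_{t=1}^n\big(s(x_{<t})(x_t)-\rho(x_{<t})(x_t)\big)~.
\]
The strategy $s$ is \emph{Bayes} for a measure $\nu$ if $s(h)\in B(\nu(\cdot|h))$ whenever $\nu(h)>0$, where $\nu(\cdot|h)$ is the law of the next outcome.

A \emph{class} $\C$ is any nonempty set of probability measures on $\X^\infty$. A \emph{prior} is a discrete distribution $w$ on $\C$, and its Bayes strategies are those of the mixture $\nu=\sum_\mu w(\mu)\mu$. The prior is \emph{full} if $\nu(h)>0$ whenever $\mu(h)>0$ for some $\mu\in\C$. With a full prior, the posterior is defined at every history that can occur, and only ties remain to be broken.

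The problem is to find the sequences $b$ such that, for every $\C$ and $\rho$, some prior has a Bayes strategy with
\[
\sup_{\mu\in\C}\E_\mu[R_n]\leq b(n)\quad\text{for all large }n~.
\]
We call such a $b$ \emph{attainable}. Our upper bounds choose a full prior together with a rule for ties. Our lower bounds use countable classes, and they hold for every prior and every rule for ties.

Give the set of strategies $\A^{\X^*}$ the product topology. A \emph{wealth process} is a sequence of nonnegative functions $W_n(s,x_{1:n})$, continuous in $s$ and with $W_0=1$, that is a supermartingale under $\nu$ whenever $s$ is Bayes for $\nu$. A gambler with such a wealth cannot get rich on average over the prior. The next theorem gives a prior for which she gains very little under each single measure of the class.

\begin{theorem}
\label{thm:fixed}
For every class $\C$, every wealth process $W$, and all positive integers $N_1<N_2<\cdots$, there are a full prior and a Bayes strategy for it such that
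\[
\sup_{\mu\in\C}\E_\mu\left[\max_{n\leq N_k}\sqrt{W_n}\right]\leq2^{k+3}\quad\text{for all }k\geq1~.
\]
\end{theorem}
\begin{proof}
The function $Y_k=\max_{n\leq N_k}\sqrt{W_n}$ is continuous on the compact set $\A^{\X^*}\times\X^{N_k}$, so it is bounded by some $M_k$. Choose a finite $\C_k\subset\C$ such that the law of $x_{1:N_k}$ under each $\mu\in\C$ is within $\ell_1$ distance $1/M_k$ of its law under a member of $\C_k$. Also fix a countable mixture $\nu_0$ of members of $\C$ that charges every word charged by some member of $\C$.

Consider a game with one player for each $k\geq1$ and one for each $h\in\X^*$. Player $k$ chooses a distribution $\lambda_k$ on $\C_k$, and player $h$ chooses $s(h)\in\A$. Set
\[
\nu=\frac{\nu_0}{2}+\sum_{k\geq1}2^{-k-1}\sum_{\mu\in\C_k}\lambda_k(\mu)\mu~.
\]
Player $k$ maximizes $\sum_\mu\lambda_k(\mu)\E_\mu[Y_k]$, and player $h$ minimizes $\sum_x\nu(hx)\,s(h)(x)$.

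Each objective is continuous in the product topology and affine in the player's own choice. So the best-response correspondence has a closed graph and nonempty convex values. On a nonempty compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point \citep{Fan52,Glicksberg52}.

At a fixed point, $\nu$ comes from a full prior and $s$ is Bayes for $\nu$. The inequality of \citet{Ville39} gives $\nu(Y_k\geq y)\leq y^{-2}$, hence $\E_\nu[Y_k]\leq2$. Since $\lambda_k$ is a best response,
\[
\max_{\mu\in\C_k}\E_\mu[Y_k]=\sum_{\mu\in\C_k}\lambda_k(\mu)\E_\mu[Y_k]\leq2^{k+1}\E_\nu[Y_k]\leq2^{k+2}~.
\]
Passing from $\C_k$ to $\C$ adds at most $1$.
\end{proof}

\begin{theorem}
\label{thm:upper}
The following sequences $b$ are attainable:
\begin{itemize}
\item[(a)] for every bounded loss, some $b(n)=(\sigma+o(1))\sqrt{2n\log\log n}$;
\item[(b)] for a polytope with $\sigma>0$, every $b(n)=\sigma\sqrt n\,\psi(n)$ with $I(\psi)<\infty$.
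\end{itemize}
More precisely, there are $N_0<N_1<\cdots$, depending only on $\A$ and $b$, such that for every $\C$ and $\rho$ some full prior has a Bayes strategy that satisfies, for all $\mu\in\C$,
\begin{align*}
\E_\mu[R_n]&\leq b(n)&&\text{for all }n>N_0,\\
\mu\big(\exists n>N_k: R_n\geq b(n)\big)&\leq2^{-k}&&\text{for all }k\geq0~.
\end{align*}
\end{theorem}
\begin{proof}
We first find $F$ such that $\Phi_n(b(n))\to\infty$, with $\Phi_n$ as in \eqref{eq:phi}. In case (b), Lemmas~\ref{lemma:mixture} and~\ref{lemma:kappa} provide it. In case (a), let $\psi(n)^2=2\log\log n+4\log\log\log n$ for large $n$, so that $I(\psi)<\infty$. Apply the two lemmas with $v=\sigma+1/j$, and average the resulting distributions with weights $2^{-j}$. Then $\Phi_n((\sigma+1/j)\sqrt n\,\psi(n))\to\infty$ for each $j$. This remains true if $j=j(n)\to\infty$ slowly enough, which defines $b$.

By the definition of $\kappa$, $W_n=\Phi_n(R_n)$ is a wealth process. Choose the $N_k$ so that $\Phi_n(b(n))\geq16^{k+3}$ for all $k\geq1$ and $n>N_{k-1}$, and apply Theorem~\ref{thm:fixed}.

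The function $\Phi_n$ is increasing and log-convex, so $\sqrt{\Phi_n}$ is increasing and convex. For $N_{k-1}<n\leq N_k$, Jensen's inequality gives
\[
\sqrt{\Phi_n(\E_\mu[R_n])}\leq\E_\mu\left[\sqrt{W_n}\right]\leq2^{k+3}<\sqrt{\Phi_n(b(n))},
\]
which is the first bound. By Markov's inequality, $R_n\geq b(n)$ occurs for some $n$ in this range with probability at most $2^{k+3}/4^{k+3}$. Summing over the ranges gives the second bound.
\end{proof}

\section{Lower Bounds through Near Ties}

If $\sigma=0$, the constant in Theorem~\ref{thm:upper}(a) cannot be lowered, because the expected regret is nonnegative when $\C=\{\mu\}$ and $\rho$ is Bayes for $\mu$. So assume $\sigma>0$, and fix $p$ and $a,a'\in B(p)$ that attain it. Define
\[
\xi=\frac{a-a'}{\sigma},\qquad p_u(x)=p(x)(1+u\,\xi(x))\quad\text{for }|u|\leq\frac\sigma2~.
\]
Then $\E_p[\xi]=0$, $\E_p[\xi^2]=1$, $|\xi|\leq1/\sigma$, and $p_u$ is a distribution with $\E_{p_u}[\xi]=u$. In this section the competitor $\rho$ always plays $a'$, and all outcomes lie in the support of $p$.

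\begin{lemma}
\label{lemma:ties}
Let $\alpha\in\A$.
\begin{itemize}
\item[(i)] $\E_{p_u}[\alpha-a]\geq-|u|$ and $\E_{p_u}[\alpha-a']\geq-|u|$.
\item[(ii)] If $\alpha\in B(p_{-\gamma})$ with $\gamma>0$, then $\E_{p_\beta}[\alpha-a']\geq\sigma\beta$ for $\beta\geq0$.
\item[(iii)] If $\A$ is a polytope, there is $\eta\in(0,\sigma/2]$ such that, whenever $0<\gamma\leq\eta$ and $\|q-p_{-\gamma}\|_1\leq\eta\gamma$, every action in $B(q)$ equals $a$ on the support of $p$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\E_{p_u}[\alpha-a]=\E_p[\alpha-a]+u\E_p[\xi(\alpha-a)]$. The first term is nonnegative and $|\E_p[\xi(\alpha-a)]|\leq1$. The same holds for $a'$, which proves (i).

In (ii), $\E_{p_{-\gamma}}[\alpha-a]\leq0$ forces $\E_p[\xi(\alpha-a)]\geq0$. So $\E_p[\xi(\alpha-a')]\geq\sigma$, and the claim follows.

For (iii), let $\alpha$ be a vertex that differs from $a$ on the support of $p$. If $\alpha\notin B(p)$, then $\E_{p_{-\gamma}}[\alpha-a]$ has a positive limit as $\gamma\to0$. If $\alpha\in B(p)$, expanding $\E_p[(\alpha-a')^2]\leq\sigma^2$ gives
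\[
\E_{p_{-\gamma}}[\alpha-a]=-\gamma\E_p[\xi(\alpha-a)]\geq\frac{\gamma}{2\sigma}\E_p[(\alpha-a)^2]~.
\]
Thus, for $\eta$ small, all these finitely many vertices have $\E_{p_{-\gamma}}[\alpha-a]>\eta\gamma$, and so $\E_q[\alpha-a]>0$. None of them is a vertex of the face $B(q)$.
\end{proof}

Independent outcomes already show that the leading constant is optimal.

\begin{theorem}
\label{thm:lil}
For every bounded loss with $\sigma>0$, there is a countable class $\C$ of product measures such that every Bayes strategy of every prior satisfies
\[
\limsup_{n\to\infty}\ \frac{\sup_{\mu\in\C}\E_\mu[R_n]}{\sqrt{2n\log\log n}}\geq\sigma~.
\]
If $\A$ is a polytope, the expected loss of $\rho$ is moreover within $o(\sqrt n)$ of that of the best strategy for $\mu$, uniformly over $\mu\in\C$.
\end{theorem}
\begin{proof}
For $k\geq k_0$, with $k_0$ large, let $n_k=k!$, $J_k=(n_{k-1},n_k]$, $\ell_k=\log k$, and
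\[
\beta_k=\sqrt{\frac{2(\ell_k-\ell_k^{3/4})}{n_k}},\qquad\gamma_k=\frac{1}{\ell_k\sqrt{n_k}}~.
\]
Let $P$ be the product measure with marginals $p_{-\gamma_k}$ on each $J_k$, and $p$ before $J_{k_0}$. Let $\mu_k$ be obtained from $P$ by using $p_{\beta_k}$ on $J_k$, and let $\C=\{\mu_k:k\geq k_0\}$.

Take a prior $(w_k)$ and an index $j$ with $w_j>0$. Then $w_j\mu_j\geq cP$ for some $c>0$. There are infinitely many $k>j$ with $w_k\leq1/k$, and we consider only those. For $t\in J_k$, we have $\nu(\cdot|x_{<t})=p_u$, where $u$ has the sign of
\[
\beta_kw_k\mu_k(x_{<t})-\gamma_k\sum_{i\neq k}w_i\mu_i(x_{<t})~.
\]
Hence $u<0$ whenever
\begin{equation}
\label{eq:blind}
\log\frac{\mu_k(x_{<t})}{P(x_{<t})}<\log\frac{ck\gamma_k}{\beta_k}=\ell_k-O(\log\ell_k)~.
\end{equation}
Under $\mu_k$, the left side is a sum of at most $n_k$ independent terms with mean $(\beta_k+\gamma_k)^2/2+O(\beta_k^3)$ and variance $O(\beta_k^2)$. So its mean is at most $\ell_k-\ell_k^{3/4}+o(1)$ and its variance is $O(\ell_k)$. By Chebyshev's inequality, \eqref{eq:blind} holds with probability $1-o(1)$, uniformly in $t\in J_k$.

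By Lemma~\ref{lemma:ties}, the conditional expected regret in round $t$ is at least $\sigma\beta_k$ when \eqref{eq:blind} holds, and at least $-\beta_k$ otherwise. The rounds before $J_k$ contribute at least $-\sum_{i<k}n_i\gamma_i=-o(\sqrt{n_k})$. Therefore $\E_{\mu_k}[R_{n_k}]\geq(\sigma-o(1))n_k\beta_k$, and the first claim follows from $\ell_k\sim\log\log n_k$.

For a polytope, Lemma~\ref{lemma:ties}(iii) with $a$ and $a'$ exchanged shows that $a'\in B(p_{\beta_k})$. In a round $t\in J_i$ with $i\neq k$, the action $a'$ is suboptimal under $\mu_k$ by at most $\gamma_i\leq1/(\ell_i\sqrt t)$. These terms sum to $o(\sqrt n)$.
\end{proof}

For the integral test we have to make the bias $\gamma$ depend on the past. The bias makes $a$ the only optimal action, and a Bayesian who wants to play something else must move her forecast by about $\gamma^2$ in squared Hellinger distance. However, the bias also lowers the regret of $a$. We balance the two effects by tying $\gamma$ to the square root of the wealth of an auxiliary gambler. The next lemma collects what we need about that wealth.

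\begin{lemma}
\label{lemma:loguniform}
Let $G$ have density $1/(K\beta)$ on $[\beta_-,\beta_+]$, where $0<\beta_-<\beta_+$ and $K=\log(\beta_+/\beta_-)$. Let $S\in\mathbb R$ and $V\geq0$, and let $f$ be a measurable function within a factor $2$ of $\varphi(\beta)=e^{\beta S-\beta^2V/2}$ on this interval. Set $\bar f=\E_G[f]$, $u=\E_G[\beta f]/\bar f$, and $v^2=\E_G[\beta^2f]/\bar f$. Then
\begin{itemize}
\item[(i)] $v^2\leq256u^2+16\beta_+^2/\sqrt{\bar f}$;
\item[(ii)] if $z>0$ and $S\leq z\sqrt V$, then $\bar f\leq\frac{11}{Kz}e^{z^2/2}+2e^{3z^2/8}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $f(\beta)\leq2$ for all $\beta\geq16u$ in the interval, then $v^2\leq256u^2+\beta_+^2\min(1,2/\bar f)$, which implies (i). Otherwise, $16u\leq\beta_+$ and $S>8uV$. Let $J=[\beta_-,2u]$. For $\beta\in J$, the point $2\beta$ is in the interval and $\varphi(2\beta)\geq e^{3\beta S/2}\geq\varphi(\beta)^{3/2}$. By Markov's inequality, $\E_G[f\mathbf 1_J]\geq\bar f/2$. The scale invariance of $d\beta/\beta$ and Jensen's inequality now give
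\[
2\bar f\geq\E_G[\varphi]\geq\E_G[\varphi^{3/2}\mathbf 1_J]\geq(\bar f/4)^{3/2}~.
\]
So $\bar f\leq256$, and (i) follows from $v\leq\beta_+$.

In (ii), the case $V=0$ is immediate. Otherwise, $\varphi$ increases with $S$, so it suffices to bound $2\E_G[\varphi]$ when $S=z\sqrt V$. For $\beta\leq S/(2V)$ we have $\varphi\leq e^{3z^2/8}$. On the remaining range the density of $G$ is at most $2V/(KS)$, while $\int_{\mathbb R}\varphi=\sqrt{2\pi/V}e^{z^2/2}$. We conclude using $4\sqrt{2\pi}\leq11$.
\end{proof}

For laws on $\X^T$, write $H(\nu,P)=1-\sum_x\sqrt{\nu(x)P(x)}$. Also define
\[
\delta(L)=\sqrt L\,e^{-L}\log L~.
\]

\begin{lemma}
\label{lemma:stage}
Let $\A$ be a polytope with $\sigma>0$. There are $c,L_0>0$ such that the following holds for every $L\geq L_0$ and every integer $T\geq L^{20}$. There is a law $P$ on $\X^T$, with $P(\cdot|x_{<t})=p_{-\gamma_t}$ and $0\leq\gamma_t\leq L^2/\sqrt T$, such that if $\nu\ll P$, $H(\nu,P)\leq c\,\delta(L)$, and $s$ is Bayes for $\nu$, then some word $x_{1:\tau}$ with $1\leq\tau\leq T$ and $P(x_{1:\tau})>0$ has
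\[
R_\tau\geq\sigma\sqrt{2(L-8)(\tau+T/L^5)}~.
\]
\end{lemma}
\begin{proof}
We take $L$ large throughout, and all constants depend only on $\A$, $p$, $a$, $a'$. Write $\delta=\delta(L)$, $\xi_t=\xi(x_t)$, $S_t=\sum_{i\leq t}\xi_i$, and $V_t=\sum_{i\leq t}\xi_i^2$. Let $G$ be as in Lemma~\ref{lemma:loguniform} with $\beta_-=L/\sqrt T$ and $\beta_+=L^2/\sqrt T$, so $K=\log L$. Define
\[
f_t(\beta)=\prod_{i\leq t}(1+\beta\xi_i),\qquad W_t=\delta\,\E_G[f_t],
\]
\[
u_t=\frac{\E_G[\beta f_{t-1}]}{\E_G[f_{t-1}]},\qquad v_t^2=\frac{\E_G[\beta^2f_{t-1}]}{\E_G[f_{t-1}]}~.
\]
Then $W_t=W_{t-1}(1+u_t\xi_t)$ and $\beta_-\leq u_t\leq v_t\leq\beta_+$. Lemma~\ref{lemma:loguniform} applies to $f_t$, because
\[
\left|\log f_t(\beta)-\beta S_t+\beta^2V_t/2\right|\leq T\beta_+^3/\sigma^3\leq L^{-4}/\sigma^3~.
\]
Let $\tau$ be the first time that $W_t\geq1$, or $T$ if there is none. Note that $W_t\leq2$ for $t\leq\tau$. The law $P$ is defined by
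\[
\gamma_t=v_t\sqrt{W_{t-1}}\ \mathbf 1\{t\leq\tau\}~.
\]

Let $U$ be the i.i.d.\ law with marginal $p$. Under the law $Q$, draw $\beta\sim G$ and then i.i.d.\ outcomes from $p_\beta$. We have
\[
\frac{Q(x_{1:t})}{U(x_{1:t})}=\frac{W_t}{\delta},\qquad Q(\cdot|x_{<t})=p_{u_t},\qquad\E_Q[\beta^2|x_{<t}]=v_t^2~.
\]
We show that the required word appears with positive probability under $Q$.

\emph{Step 1: the sum $S_\tau$ is large.}
For $|y|\leq1/2$ we have $(1+y)\log(1+y)\geq y+y^2/3$. So under $Q$ each increment of $\log W_t$ has conditional mean at least $\beta_-^2/3$. Optional stopping gives $\E_Q[\tau]\leq3\log(2/\delta)/\beta_-^2=O(T/L)$, so $W_\tau\geq1$ with probability $1-o(1)$.

The joint density of $(\beta,x_{1:\tau})$ with respect to $G\otimes U$ is $f_\tau(\beta)$. Hence $f_\tau(\beta)\geq\E_G[f_\tau]/10$ with probability at least $0.9$. When both events hold,
\begin{equation}
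\label{eq:large}
S_\tau\geq\sqrt{2(L-3)V_\tau}\qquad\text{and}\qquad\beta S_\tau\geq\log f_\tau(\beta)\geq L/2~.
\end{equation}
Indeed, if the first inequality failed, Lemma~\ref{lemma:loguniform}(ii) with $z^2=2(L-3)$ would give $W_\tau\leq11e^{-3}/\sqrt2+o(1)<1$.

Given $\beta$, the $\xi_t^2$ are i.i.d.\ and bounded, with mean at least $1-\beta_+/\sigma$. Since $\beta_+\leq L^{-8}$ and $\sqrt T\leq T/L^{10}$, Kolmogorov's inequality shows that with probability $1-o(1)$
\begin{equation}
\label{eq:V}
V_\tau\geq\tau-T/L^5~.
\end{equation}

\emph{Step 2: the bias costs only a constant factor in probability.}
For $|y|\leq1/2$ we have $(1+y)^{3/2}\geq1+3y/2+y^2/4$. So under $Q$ the increment of $\sqrt{W_t}$ has conditional mean at least $u_t^2\sqrt{W_{t-1}}/4$, and
\[
\E_Q\sum_{t\leq\tau}u_t^2\sqrt{W_{t-1}}\leq4\sqrt2~.
\]
By Lemma~\ref{lemma:loguniform}(i), $v_t^2\sqrt{W_{t-1}}\leq256u_t^2\sqrt{W_{t-1}}+16\beta_+^2\sqrt\delta$. Since $T\beta_+^2\sqrt\delta=L^4\sqrt\delta\to0$, we obtain
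\[
\E_Q\sum_{t\leq T}(\gamma_tu_t+\gamma_t^2)\leq2\,\E_Q\sum_{t\leq\tau}v_t^2\sqrt{W_{t-1}}=O(1)~.
\]
Moreover, $-\log(1-y)\leq y+y^2$ for $|y|\leq1/2$, so
\[
\log\frac{U(x_{1:t})}{P(x_{1:t})}\leq\sum_{i\leq t}\gamma_i(\xi_i-u_i)+\sum_{i\leq t}\left(\gamma_iu_i+\frac{\gamma_i^2}{\sigma^2}\right).
\]
The first sum is a $Q$-martingale with second moment $O(1)$. By the inequalities of Doob and Markov, there is a constant $M$ such that the events
\[
\mathcal E_t=\{U(x_{1:i})\leq M\,P(x_{1:i})\text{ for all }i\leq t\}
\]
satisfy $Q(\mathcal E_T)\geq0.9$. On $\mathcal E_t$ we have
\begin{equation}
\label{eq:ratio}
Q(x_{1:t})\leq\frac{MW_t}{\delta}P(x_{1:t})~.
\end{equation}

\emph{Step 3: the Bayes strategy rarely leaves $a$.}
Let $Z_t=\nu(x_{1:t})/P(x_{1:t})$ and $H=H(\nu,P)=1-\E_P\sqrt{Z_T}$. Under $P$, $Z_t$ is a martingale and $\sqrt{Z_t}$ is a supermartingale. Let $\zeta$ be the minimum of $\tau$ and the first time that $Z_t<1/4$. Then $\E_P[(1-\sqrt{Z_\zeta})^2]\leq2H$, so $P(Z_\zeta<1/4)\leq8H$. Using \eqref{eq:ratio} at time $\zeta$,
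\begin{equation}
\label{eq:Z}
Q\big(\mathcal E_T\cap\{Z_\zeta<1/4\}\big)\leq16MH/\delta\leq16Mc~.
\end{equation}

Let $d_t=1$ if $t\leq\tau$, $\mathcal E_{t-1}$ holds, $Z_{t-1}\geq1/4$, and $s(x_{<t})$ differs from $a$ on the support of $p$. Let $d_t=0$ otherwise. This is a function of $x_{<t}$. If $d_t=1$, Lemma~\ref{lemma:ties}(iii) gives $\|\nu(\cdot|x_{<t})-p_{-\gamma_t}\|_1>\eta\gamma_t$. Any two distributions satisfy $H(q,q')\geq\|q-q'\|_1^2/8$, so
\[
H=\E_P\sum_{t\leq T}\sqrt{Z_{t-1}}\,H\big(\nu(\cdot|x_{<t}),p_{-\gamma_t}\big)\geq\frac{\eta^2}{16}\,\E_P\sum_{t\leq T}d_t\gamma_t^2~.
\]
By \eqref{eq:ratio} and the choice of $\gamma_t$,
\[
\E_Q\Big[\beta^2\sum_td_t\Big]=\E_Q\sum_td_tv_t^2\leq\frac M\delta\,\E_P\sum_td_t\gamma_t^2\leq\frac{16Mc}{\eta^2}=:\varepsilon~.
\]
Let $D=\sum_td_t\big(a(x_t)-s(x_{<t})(x_t)\big)$. Given $\beta$ and $x_{<t}$, its $t$-th term has variance at most $d_t$, and mean at most $\beta d_t$ by Lemma~\ref{lemma:ties}(i). Hence $\E_Q[\max(\beta D,0)]\leq\varepsilon+\sqrt\varepsilon$. Fix $c$ so small that both $Q(\beta D>\sigma)$ and the right side of \eqref{eq:Z} are at most $0.1$.

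\emph{Step 4: conclusion.}
With probability at least $0.6-o(1)$, we have at the same time \eqref{eq:large}, \eqref{eq:V}, $\mathcal E_T$, $Z_\zeta\geq1/4$, and $\beta D\leq\sigma$. Then $d_t$ marks every round up to $\tau$ in which $s$ differs from $a$ on the support of $p$, so
\[
R_\tau=\sigma S_\tau-D\geq\sigma S_\tau(1-2/L)~.
\]
From \eqref{eq:large} we also have $S_\tau^2\geq L^2/(4\beta_+^2)=T/(4L^2)$. Therefore
\[
2(L-3)(\tau+T/L^5)\leq2(L-3)V_\tau+4T/L^4\leq S_\tau^2(1+16/L^2)~.
\]
The lemma follows, since $(L-3)(1-2/L)^2/(1+16/L^2)=L-7+o(1)$.
\end{proof}

\begin{theorem}
\label{thm:test}
Let $\A$ be a polytope with $\sigma>0$. Then $\sigma\sqrt n\,\psi(n)$ is attainable if and only if $I(\psi)<\infty$. If $I(\psi)=\infty$, there is a countable class $\C$ on which every Bayes strategy of every prior has, against a constant action,
\[
\sup_{\mu\in\C}\E_\mu[R_n]>\sigma\sqrt n\,\psi(n)\quad\text{for infinitely many }n~.
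\]
\end{theorem}
\begin{proof}
In view of Theorem~\ref{thm:upper}, assume $I(\psi)=\infty$. Take $k_0$ large and $m_{k_0}=2^{k_0}$. For $k\geq k_0$, set
\[
T_k=\lceil\log k\rceil^{13}m_k,\quad m_{k+1}=m_k+T_k,\quad L_k=\max\left(\frac{\psi(m_{k+1})^2}{2}+11,\ \frac{\log k}{2}\right).
\]
The sequence $L_k$ is nondecreasing. Stage $k$ consists of the rounds in $(m_k,m_{k+1}]$, and it is \emph{active} if $L_k\leq2\log k$. We claim that
\begin{equation}
\label{eq:diverge}
\sum_{k\text{ active}}\delta(L_k)=\infty~.
\end{equation}
Suppose first that $L_k=\frac12\log k$ infinitely often. For each large such $k$, all the stages $j\in[k/2,k]$ are active and have $\delta(L_j)\geq k^{-1/2}$, which proves the claim. Otherwise, $L_k=\psi(m_{k+1})^2/2+11$ for all large $k$. Since $ye^{-y^2/2}$ decreases for $y\geq1$, and $\log(m_{k+2}/m_{k+1})=O(\log L_k)$, the terms of $I(\psi)$ in stage $k+1$ sum to $O(\delta(L_k))$. So $\sum_k\delta(L_k)=\infty$. Inactive stages have $\delta(L_k)=O(k^{-3/2})$, and \eqref{eq:diverge} follows.

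Let $P$ make the stages independent. In an active stage it uses the law of Lemma~\ref{lemma:stage} with parameters $(L_k,T_k)$, and all the other outcomes are i.i.d.\ from $p$. Let $\C$ consist of the measures $P_h$ obtained by conditioning $P$ on starting with a word $h$ of positive probability. If $h$ has length $n$, then $\E_{P_h}[R_n]$ is the regret on $h$.

Suppose that some prior has a Bayes strategy with $\sup_{\mu\in\C}\E_\mu[R_n]\leq\sigma\sqrt n\,\psi(n)$ for all large $n$. Its mixture satisfies $\nu\ll P$. Let $Z_t=\nu(x_{1:t})/P(x_{1:t})$. Some $P_{h_0}$ has prior weight $w_0>0$, so $Z_t\geq w_0$ on all the extensions of $h_0$.

By Lemma~\ref{lemma:ties}(i), under $P$ the regret in round $t$ has conditional mean at least $-\gamma_t$. Its conditional variance is at most $1$. Also, $\sum_{t\leq m_k}\gamma_t\leq\sum_{j<k}L_j^2\sqrt{T_j}\leq2L_k^2\sqrt{m_k}$. Hence $\E_P[\max(-R_{m_k},0)]\leq3L_k^2\sqrt{m_k}$. Call a word of length $m_k$ \emph{good} if it extends $h_0$ and has $R_{m_k}\geq-L_k^3\sqrt{m_k}$. For large $k$, the good words have total probability at least $P(h_0)-3/L_k\geq P(h_0)/2$.

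Let $k$ be large and active, and let $h$ be good. We claim that the laws of stage $k$ given $h$ under $\nu$ and $P$ satisfy $H>c\,\delta(L_k)$. If not, Lemma~\ref{lemma:stage} gives an extension of $h$, of length $n=m_k+\tau\leq m_{k+1}$, on which
\begin{align*}
R_n&\geq\sigma\sqrt{2(L_k-8)(\tau+T_k/L_k^5)}-L_k^3\sqrt{m_k}\\
&\geq(1-1/L_k)\,\sigma\sqrt{2(L_k-8)n}\\
&\geq\sigma\sqrt{2(L_k-10)n}>\sigma\sqrt n\,\psi(n),
\end{align*}
where the second inequality uses $T_k\geq L_k^{12}m_k/\sigma^2$. This contradicts the assumed bound. So, for all large active $k$,
\[
\E_P\sqrt{Z_{m_k}}-\E_P\sqrt{Z_{m_{k+1}}}\geq\frac{\sqrt{w_0}\,P(h_0)}{2}\,c\,\delta(L_k)~.
\]
The left sides are nonnegative for all $k$ and sum to at most $1$, which contradicts \eqref{eq:diverge}.
\end{proof}

For instance, under the 0--1 loss, $\sqrt{n(2\log\log n+r\log\log\log n)}$ is attainable if and only if $r>3$.

\section{History of the Problem}

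At one fixed horizon, the complete class theorem of \citet{Wald50} says that Bayes strategies and their limits are as good as any other strategy. The prior, however, depends on the horizon. For a single prior $w$, the standard analysis of bounded losses gives regret $O(\sqrt{n\log(1/w(\mu))})$ under $\mu$ \citep{MerhavF98,Hutter03}, which is not uniform over an infinite class.

The question for arbitrary classes is due to Ryabko, who studied it under the logarithmic loss. He showed that discrete priors attain the best asymptotic average loss \citep{Ryabko10,Ryabko17}, and then that they match any predictor up to $8\log n+O(\log\log n)$ at all horizons \citep{Ryabko18}. The extension to general losses is posed in \citet[Section~5]{Ryabko18} and again in \citet[Section~2.1]{Ryabko20}. Through Pinsker's inequality, his bound gives regret $O(\sqrt{n(D_n+\log n)})$ for a bounded loss if some forecaster has cumulative KL risk at most $D_n$ on the class. This is linear when $D_n$ is linear, and it is never below order $\sqrt{n\log n}$. We know of no published sublinear bound for arbitrary classes. Theorem~\ref{thm:upper} provides one, and Theorems~\ref{thm:lil} and~\ref{thm:test} show that it is optimal. In particular, the logarithmic price does not carry over to classification.

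Using a fixed point to find a measure that a given test cannot reject goes back to \citet{Levin76}. It is also the basis of defensive forecasting \citep{VovkTS05,ChernovKZV10}. Theorem~\ref{thm:fixed} applies that idea with the forecaster restricted to mixtures of a given class. Mixtures of exponential supermartingales were used for boundary crossing by \citet{Ville39} and \citet{RobbinsS70}. Iterated-logarithm bounds are derived from deterministic lower bounds on the wealth of such a mixture in \citet{SasaiMT19} and \citet{Orabona26}. The series $I(\psi)$ is the Erd\H{o}s--Feller--Kolmogorov--Petrowsky test for the upper functions of a random walk \citep{Erdos42,Feller43}. That test concerns the fluctuations of sample paths, while Theorem~\ref{thm:test} concerns expected regret, and we do not use the former to prove the latter.

Lower bounds that spread a finite budget over infinitely many scales appear in sequential testing and estimation \citep{Farrell64,DuchiH24}. The use of Hellinger affinities at the end of the proof of Theorem~\ref{thm:test} follows \citet{Kakutani48}.

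Our prior is not explicit, and we do not treat infinite alphabets. For losses that are not polytopes we determine the constant in front of $\sqrt{2n\log\log n}$, but not the lower-order terms.

\end{document}
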